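# Advertising in a Stream: An Efficient Approximation Scheme and a Nearly Matching Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Each ad inserted into a newsfeed makes the user less likely to reach the ads below it. Ieong, Mahdian and Vassilvitskii modeled this effect, gave a $(1-\delta)$-approximation running in time $N^{O(\frac1\delta\log\frac1\delta)}$ on inputs of size $N$, and asked whether exact optimization is hard. We give a deterministic $(1-\delta)$-approximation that uses $2^{O(\frac1\delta\log\frac1\delta)}N^{1+o(1)}$ arithmetic operations. We also prove that the problem is strongly NP-hard when the quitting probability is part of the input, and that the Gap Exponential Time Hypothesis (Gap-ETH) excludes time $2^{o(1/\delta)}\mathrm{poly}(N)$. When all rewards are within a constant factor of each other, as in our hard instances, we achieve the matching time $2^{O(1/\delta)}\mathrm{poly}(N)$. Finally, we give an efficient scheme, with a worse dependence on $\delta$, for arbitrary non-increasing discounts.

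**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]

**Keywords:** Newsfeed Advertising; Matching; Approximation Schemes

## 1. INTRODUCTION

Social networks and video platforms earn much of their revenue from ads placed between the items of a feed. An ad suits only certain positions, because it has to fit the content around it. It also uses up attention: a user may leave at any point, so each ad lowers the value of all the later ones.

Ieong, Mahdian and Vassilvitskii [11] captured both effects in the Stream Advertising problem, a bipartite matching problem with a non-linear objective. Their main theorem is a polynomial-time approximation scheme (PTAS). It splits the feed into tiers in which the discount is nearly constant, and solves a flow problem for every possible choice of tier boundaries. Each boundary can fall anywhere in the feed, so the degree of the running time grows with the desired accuracy. We ask how much of this search is necessary.

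### 1.1 Our Contributions

Our main result (Theorem 2) is that $\mathrm{poly}(1/\delta)$ candidates per boundary suffice, however long the feed is. This gives an *efficient* PTAS (EPTAS), one whose degree does not depend on $\delta$. It uses $2^{O(\frac1\delta\log\frac1\delta)}N^{1+o(1)}$ arithmetic operations, and allows the reward of an ad to vary with its position. If all rewards lie in $[1,\rho]$, a different algorithm runs in time $2^{O(\sqrt{\log(2\rho)}/\delta)}\mathrm{poly}(N)$ (Theorem 1). For arbitrary non-increasing discounts we obtain time $2^{O(\delta^{-3}\log^2(1/\delta))}\mathrm{poly}(N)$ (Theorem 3).

We then answer the main offline question left open in [11] (Theorem 4). With the quitting probability as part of the input, the problem is strongly NP-hard and has no fully polynomial scheme (FPTAS) unless P = NP. This holds with two reward values and two positions per ad, whereas one reward value or one position per ad makes the problem easy [11]. Under Gap-ETH, the same instances exclude time $2^{o(1/\delta)}\mathrm{poly}(N)$. Under that hypothesis, the exponent in Theorem 2 is therefore optimal up to its logarithmic factor, and the exponent in Theorem 1 has the optimal order for every constant $\rho\ge4$.

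## 2. RELATED WORK

To our knowledge, the PTAS of Ieong *et al.* [11] is the only previous approximation scheme for this problem, and no hardness result was known. We take three ingredients from their paper: the division into tiers, the flow network for fixed boundaries, and the bound on the value of a suffix. Zhang *et al.* [16] later gave fast greedy 2-approximations for position-dependent rewards, and an exact algorithm for the case where ads may be repeated. Gamzu and Koutsopoulos [9] studied a variant that accounts for the distance between ads.

The user model descends from the cascade model of sponsored search [1, 12]. Recent work on ads in generated content combines cascades with pair-specific click probabilities and obtains constant-factor guarantees [4, 13]. There, the benchmark may reorder the ads, while here the feed fixes the order of the positions.

Our exchange lemma is a form of the substitutes property of the assignment problem, which goes back to Shapley [15]. We prove the version we need directly. For general discounts we use the shifting technique of Baker [3] and of Hochbaum and Maass [10]. The almost-linear dependence on $N$ relies on the flow algorithm of van den Brand *et al.* [5].

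## 3. PROBLEM FORMULATION

There are $n$ ads, slots $1,\dots,m$, and a set $E$ of admissible ad–slot pairs, called edges. These are listed explicitly, so the input size $N$ is at least $n+m+|E|$. The input also contains a rational quitting probability $q\in(0,1)$ and a rational reward $r_{ij}\ge0$ for each edge. In the *basic model* of [11], $r_{ij}=r_i$ depends only on the ad.

Put $\beta=1-q$ and give edge $(i,j)$ the weight $w(i,j)=r_{ij}\beta^j$. A *placement* is a matching $M\subseteq E$. List its edges as $e_0,e_1,\dots$ in slot order, and call $t$ the *rank* of $e_t$. The value of $M$ is
$$U(M)=\sum_t\beta^t\,w(e_t).$$
Stream Advertising asks for a placement of maximum value. We denote this value by $OPT$ and assume it is positive. We write $w(M)$ for the undiscounted weight of $M$, and $(a,b]$ for the slots $a+1,\dots,b$. Throughout, $0<\delta\le1/2$.

We use the following result of [5, Theorem 1.1]. A minimum-cost flow in a network with $s$ arcs, whose demands, capacities and costs are integers of absolute value at most $C$, can be computed deterministically in time $s^{1+o(1)}\log^2C$.

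## 4. WARM UP: FEWER TIERS AND BOUNDED REWARDS

### 4.1 Fewer Tiers

Deep ranks carry little value, so their discounts can be rounded coarsely. Fix an integer $k$ and let
$$\theta_l=(1-l/k)^2,\qquad l=0,\dots,k.$$
Rank $t\in\{0,\dots,n-1\}$ belongs to tier $\ell(t)=l$ if $\theta_l<\beta^t\le\theta_{l-1}$. Let $h_l$ be the number of ranks in tier $l$. Since $0<\beta^{t/2}-\sqrt{\theta_{\ell(t)}}\le1/k$, we have
$$\theta_{\ell(t)}\ge\beta^t-\tfrac2k\beta^{t/2}.\tag{1}$$

**Lemma 1.** *For any nonnegative weights, every placement satisfies $\sum_t\beta^{t/2}w(e_t)\le2\,OPT$. Hence an optimal placement satisfies $\sum_t\theta_{\ell(t)}w(e_t)\ge(1-4/k)OPT$.*

**Proof.** Let $C_t=\sum_{s\ge t}\beta^sw(e_s)$. As in [11, Lemma 2], deleting the first $t$ ads leaves a placement of value $\beta^{-t}C_t$, so $C_t\le\beta^tOPT$. Summation by parts gives
$$\sum_t\beta^{t/2}w(e_t)=C_0+(1-\sqrt\beta)\sum_{t\ge1}\beta^{-t/2}C_t\le(1+\sqrt\beta)\,OPT.$$
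The second claim follows from (1). □

### 4.2 Bounded Rewards

When rewards are comparable, a fixed grid of boundaries is enough, and there are few ways to assign tiers to its cells.

**Theorem 1.** *If every edge has reward in $[1,\rho]$, a $(1-\delta)$-approximate placement can be found deterministically in time $2^{O(\sqrt{\log(2\rho)}/\delta)}\mathrm{poly}(N)$.*

**Proof.** Let $k=\lceil9/\delta\rceil$. Let $j^*$ be the first slot with $\beta^{j^*}\le q\,OPT/\rho$, or $m+1$ if there is none. The algorithm tries all values of $j^*$.

Cut the slots before $j^*$, from right to left, into *early blocks* of length $s=\lceil1/(kq)\rceil$, numbered $b=0,1,\dots$. The leftmost one may be shorter. Cut the remaining slots into at most $k$ *late blocks*, according to the integer $i$ with $(i-1)/k<\beta^{(j-j^*)/2}\le i/k$. For a slot $j$ in a block $B$,
$$1-\beta^{|B|-1}\le\begin{cases}q(s-1)\le1/k&\text{if $B$ is early,}\\[2pt] 1-\left(\frac{i-1}{i}\right)^2\le\frac2i\le\frac2k\beta^{-(j-j^*)/2}&\text{if $B$ is late.}\end{cases}\tag{2}$$

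A *labeling* gives each block a label $\lambda(B)\in\{1,\dots,k\}$, non-decreasing along the feed. It defines the following matching problem. An edge $e$ in block $B$ is worth $\theta_{\lambda(B)}w(e)$, and at most $h_1+\dots+h_{\lambda(B)}$ ads may be placed up to the end of $B$. This is a flow problem. Unit arcs lead from the source to the ads, from ads to admissible slots, and from slots to their blocks. The blocks form a path to the sink whose arcs enforce the prefix bounds. In a feasible matching, an ad in block $B$ has discount at least $\theta_{\lambda(B)}$, so the value of the matching is at least its worth.

Fix an optimal placement $M^*$. Let $\lambda^*(B)$ be the tier of its last ad up to the end of $B$, or $1$ if there is no such ad. Then $M^*$ is feasible for $\lambda^*$. If $e_t$ lies in $B$, the last ad in $B$ has rank between $t$ and $t+|B|-1$. So (1) gives
$$\theta_{\lambda^*(B)}\ge\beta^t-\beta^t\left(1-\beta^{|B|-1}\right)-\tfrac2k\beta^{t/2}.$$
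Multiply by $w(e_t)$ and sum over $t$. The last term costs at most $4\,OPT/k$ by Lemma 1. By (2), the middle term costs at most $OPT/k$ on early blocks. On late blocks, if there are any, it costs at most
$$\frac{2\rho}{k}\sum_{j\ge j^*}\beta^{j}\beta^{-(j-j^*)/2}\le\frac{2\rho\beta^{j^*}}{k(1-\sqrt\beta)}\le\frac{4\rho\beta^{j^*}}{kq}\le\frac{4\,OPT}{k}.$$
Thus the flow for $\lambda^*$ yields value at least $(1-9/k)OPT$.

It remains to find $\lambda^*$. Every slot $j$ up to the end of early block $b$ has $\beta^j\ge\beta^{j^*-1-bs}\ge(q\,OPT/\rho)\exp(b/k)$. Suppose the last ad of $M^*$ in these slots has rank $t$. Since rewards are at least 1,
$$OPT\ge\frac{q\,OPT}{\rho}\exp(b/k)\,\frac{1-\beta^{t+1}}{q}.$$
Hence $\ell(t)-1\le k(1-\beta^{t/2})\le k\min\{1,\rho\exp(-b/k)\}$. Over all early blocks, these bounds sum to at most $k(1+k\ln\rho+k)$. The late blocks add at most $k^2$, so
$$\sum_B(\lambda^*(B)-1)\le S:=k^2(3+\ln\rho).$$
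A labeling is determined by the multiset of its nonzero values $\lambda(B)-1$. For $\lambda^*$ this multiset is a partition of an integer at most $S$. An integer $x$ has at most $\exp(\pi\sqrt{2x/3})$ partitions [2, Ch. 14]. We enumerate these $2^{O(\sqrt S)}$ labelings and return the best placement found. □

## 5. ALGORITHMS

With unbounded rewards, valuable ads can appear anywhere in the feed, and the counting argument above fails. We instead choose each boundary relative to the previous one, considering only slots at which the best available matching reaches a new threshold. We first show that moving a boundary back to such a slot costs little.

### 5.1 An exchange lemma

Fix an integer $K$. Let $g(a,b)$ be the maximum weight of a matching with at most $K$ edges, all in the slots $(a,b]$. It is non-decreasing in $b$ and is given by one flow computation. The next lemma says that $g$ bounds the loss from shortening an interval, whichever ads are in use elsewhere.

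**Lemma 2.** *Let $a\le b\le c$, let $X$ be a set of ads, and let $A$ be a matching in $(a,c]$ that avoids $X$, with $|A|+|X|\le K$. Then there is a matching $A'$ in $(a,b]$ that avoids $X$, with $|A'|\le|A|$ and*
$$w(A')\ge w(A)-\big(g(a,c)-g(a,b)\big).$$

**Proof.** Let $B$ attain $g(a,b)$. The components of $A\triangle B$ are alternating paths and cycles. *Swapping* a component exchanges its $A$-edges and $B$-edges. This leaves two matchings with the same total weight. The *surplus* of a component is its number of $A$-edges minus its number of $B$-edges, and lies in $\{-1,0,1\}$.

Call a component *outer* if it contains a slot of $(b,c]$. Such a slot is not covered by $B$, so the component is a path that starts there with an $A$-edge. Its surplus is therefore 0 or 1. Walking from that slot, we enter every ad along an $A$-edge, so the path contains no ad of $X$.

Let $d$ be the number of outer components of surplus 1, and put $x=\max\{0,|B|+d-K\}$. Since $|B|\le K$, we have $x\le d$. The surpluses sum to $|A|-|B|$, so at least $|B|-|A|+d$ components have surplus $-1$. None of them is outer, and at most $|X|$ of them meet $X$. As $|A|+|X|\le K$, we can choose $x$ of them that avoid $X$.

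Swap these $x$ components and all outer components, obtaining $A'$ and $B'$. Then $A'$ lies in $(a,b]$, avoids $X$, and has $|A|-d+x\le|A|$ edges. Also $B'$ lies in $(a,c]$ and has $|B|+d-x\le K$ edges. Therefore
$$w(A')=w(A)+w(B)-w(B')\ge w(A)+g(a,b)-g(a,c).\qquad\square$$

### 5.2 Finding the boundaries

Consider arbitrary integer capacities $h_1,\dots,h_k\ge0$ and multipliers $\theta_1,\dots,\theta_k\ge0$. A *tiered matching* is a matching partitioned into possibly empty sets $A_1,\dots,A_k$, such that $|A_l|\le h_l$ and the slots of $A_l$ precede those of $A_{l'}$ whenever $l<l'$. Its *score* is $\sum_l\theta_lw(A_l)$. Let $T$ be the maximum score. Set $K=\sum_lh_l$ and $G=g(0,m)$.

Given boundaries $0=b_0\le\dots\le b_k$, the best tiered matching with each $A_l$ in $(b_{l-1},b_l]$ is found by the flow network of [11]. Unit arcs lead from the source to the ads, from ads to admissible slots, and from slots to their tiers. An edge $e$ in tier $l$ has profit $\theta_lw(e)$, and tier $l$ has an arc of capacity $h_l$ to the sink.

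For an integer $L\ge1$, define $\mathrm{Next}(a)$ as follows. For each $i=0,\dots,L$, it contains the smallest $b\ge a$ with $g(a,b)\ge iG/L$, if one exists.

**Algorithm 1**

1. Enumerate all sequences with $b_0=0$ and $b_l\in\mathrm{Next}(b_{l-1})$ for $l=1,\dots,k$.
2. Solve the flow problem for each sequence.
3. Return the tiered matching of highest score.

**Lemma 3.** *Algorithm 1 uses $O((L+1)^k\log N)$ flow computations and returns a score of at least $T-(G/L)\sum_l\theta_l$.*

**Proof.** Each set $\mathrm{Next}(a)$ has at most $L+1$ members, each found by binary search. This gives the first claim.

Take an optimal tiered matching, with each $A_l$ in $(j_{l-1},j_l]$, where $0=j_0\le\dots\le j_k$. For $l=1,\dots,k$ in turn, we choose $b_l\in\mathrm{Next}(b_{l-1})$ with $b_l\le j_l$, and replace $A_l$ by a matching in $(b_{l-1},b_l]$.

At step $l$ we have $b_{l-1}\le j_{l-1}$, so $A_l$ lies in $(b_{l-1},j_l]$. Let $i\le L$ be the largest integer with $iG/L\le g(b_{l-1},j_l)$, and let $b_l$ be the corresponding member of $\mathrm{Next}(b_{l-1})$. Then $b_l\le j_l$ and
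$$g(b_{l-1},j_l)-g(b_{l-1},b_l)\le G/L.$$
Apply Lemma 2 to $A_l$, with $X$ the set of ads currently used by the other tiers. The capacities ensure that $|A_l|+|X|\le K$. The replacement respects the capacity $h_l$ and shares no ad with another tier. It shares no slot either, since earlier tiers lie in $(0,b_{l-1}]$ and later ones in $(j_l,m]$. The score drops by at most $\theta_lG/L$.

After $k$ steps, the tiered matching is feasible for one of the enumerated sequences. □

### 5.3 An efficient approximation scheme

Our main result combines Algorithm 1 with the tiers of Section 4.1.

**Theorem 2.** *For arbitrary nonnegative rewards $r_{ij}$, Stream Advertising has a deterministic $(1-\delta)$-approximation algorithm that uses $2^{O(\frac1\delta\log\frac1\delta)}N^{1+o(1)}$ arithmetic operations. Its bit complexity is $2^{O(\frac1\delta\log\frac1\delta)}\mathrm{poly}(N)$.*

**Proof.** Let $k=\lceil6/\delta\rceil$. The largest edge weight $W$ is at most $OPT$. Round each weight down to a multiple of $W/(nk)$. Every placement loses at most $W/k\le OPT/k$. After scaling, the weights are integers in $[0,nk]$. Let $OPT'$ be the optimum for these weights.

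Run Algorithm 1 with $L=k^4$ on tiers $1,\dots,k-1$ of Section 4.1. Tier $k$ is omitted because $\theta_k=0$. By Lemma 1, $T\ge(1-4/k)OPT'$. All ranks below $K=h_1+\dots+h_{k-1}$ have discount above $\theta_{k-1}=1/k^2$, so $G\le k^2OPT'$. By Lemma 3, the returned score is at least
$$T-kG/L\ge(1-5/k)OPT'.$$
An edge of $A_l$ has rank less than $h_1+\dots+h_l$, and hence discount at least $\theta_l$. So the value of the returned placement is at least its score. In the original weights, its value is at least $(1-5/k)(1-1/k)OPT\ge(1-\delta)OPT$.

Computing the rounded weights and the capacities takes $O(N\log(Nk)+k)$ operations on rationals of polynomial length. After we multiply the $\theta_l$ by $k^2$, each network has $O(N+k)$ arcs and integer data of absolute value at most $nk^3$. There are $2^{O(k\log k)}\log N$ flow computations, and we perform each with the algorithm of [5]. □

### 5.4 Generalizations

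Now let the weights be arbitrary nonnegative rationals, and let $U(M)=\sum_tf(t)w(e_t)$ for a given rational sequence $1\ge f(0)\ge\dots\ge f(n-1)\ge0$. Ieong *et al.* remark that their PTAS extends to this setting. Their truncation of deep ranks, however, uses the geometric form of the discount. With $f(t)=1/(t+1)$ and $n$ disjoint unit-weight edges, the ranks above any fixed discount level carry a vanishing share of the optimum. We therefore give a separate argument.

**Theorem 3.** *For arbitrary nonnegative weights and any non-increasing discount $f$, a $(1-\delta)$-approximate placement can be found deterministically in time $2^{O(\delta^{-3}\log^2(1/\delta))}\mathrm{poly}(N)$.*

**Proof.** We split the ranks into well-separated groups, solve the groups independently, and show that ads used by several groups contribute little.

Let $p=\lceil5/\delta\rceil$ and $\epsilon=1/p$. Discard the ranks with $f(t)=0$. *Band* $u\ge0$ consists of the ranks with $\epsilon^{u+1}<f(t)\le\epsilon^u$. For a shift $\sigma\in\{0,\dots,p-1\}$, discard the bands $u\equiv\sigma\pmod p$. The algorithm tries every shift. We analyze one for which the discarded ranks contribute at most $\epsilon\,OPT$ to a fixed optimal placement.

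Each maximal run of surviving bands forms a *group*. Let $R_1,\dots,R_s$ be the nonempty groups, in order. A discarded band separates any two of them, so
$$f(t')\le\epsilon^df(t)\qquad\text{for }t\in R_i,\ t'\in R_{i+d},\ d\ge1.\tag{3}$$
Within a group, $f$ varies by a factor of at most $p^p$. Split each group into at most $k=O(p^2\log p)$ nonempty tiers of consecutive ranks, with $\min f\ge(1-\epsilon)\max f$ on each tier. The capacity of a tier is its number of ranks, and its multiplier is its smallest discount.

For every group and every interval of slots, run Algorithm 1 on that interval with $L=kp^{p+1}$. Any matching with at most $K$ edges can be cut into tiers, so $T\ge G\min_l\theta_l$. The error in Lemma 3 is thus at most $kp^pT/L=\epsilon T$. Each run takes time $2^{O(p^3\log^2p)}\mathrm{poly}(N)$.

By dynamic programming, choose $0=a_0\le\dots\le a_s=m$ to maximize the total computed score when group $i$ is given $(a_{i-1},a_i]$. The surviving part of the optimal placement provides one choice of intervals, with a tiered matching in each. Shifting, rounding the discounts and Algorithm 1 each lose a factor of at most $1-\epsilon$. So the total score is at least $(1-3\epsilon)OPT$.

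Let $Y$ be the union of the chosen matchings, and let $\theta(e)$ be the multiplier of $e\in Y$. The edges of $Y$ have distinct slots, but an ad may occur in several groups. Put an edge of group $i$ into $Y_d$ if its ad first occurs in group $i-d$. Each $Y_d$ is a matching. We output $Y_0$.

By the capacities, the rank of an edge $e$ in $Y_0$ is at most the last rank of its tier. Hence $U(Y_0)\ge\sum_{e\in Y_0}\theta(e)w(e)$.

Now let $d\ge1$, and let $e\in Y_d$ belong to group $i$. The edges of $Y_d$ up to and including $e$ use distinct ads, all of which occur in groups $1,\dots,i-d$. There are at most $|R_1|+\dots+|R_{i-d}|$ such ads, so the rank of $e$ in $Y_d$ is at most $\max R_{i-d}$. By (3), its discount there is at least $\epsilon^{-d}\theta(e)$. Thus
$$\sum_{e\in Y_d}\theta(e)w(e)\le\epsilon^d\,U(Y_d)\le\epsilon^d\,OPT.$$
Over all $d\ge1$, these bounds sum to at most $2\epsilon\,OPT$. Therefore $U(Y_0)\ge(1-5\epsilon)OPT$. □

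## 6. HARDNESS

We reduce from Max-Cut. Each vertex becomes a cycle of ads and slots with two perfect matchings. Each edge gets two further ads, whose choice of position is profitable exactly when the edge is cut.

### 6.1 The Construction

Let $H$ be a graph with $\mu$ edges, maximum degree at most $\Delta$, and no loops or isolated vertices. Parallel edges are allowed. Let $\gamma$ be the reciprocal of a positive integer, and set
$$q=\frac{\gamma}{5000\Delta\mu},\qquad\delta=\frac{\gamma q}{11}.$$

For each edge $\{u,v\}$, create two blocks of six consecutive slots, one for $(u,v)$ and one for $(v,u)$. Arrange the $2\mu$ blocks in any order. In the block for $(u,v)$:

- vertex $u$ owns the pair of slots $(y,y')$ at positions $(1,4)$;
- vertex $v$ owns the pair of slots $(y,y')$ at positions $(5,2)$;
- a *probe* ad of reward 1 is admissible at positions 3 and 6.

Index the $2\deg(u)$ pairs owned by a vertex $u$ cyclically as $(y_t,y'_t)$. For each $t$, create a *light* ad of reward 1 admissible at $\{y_t,y'_t\}$, and a *heavy* ad of reward 4 admissible at $\{y_t,y'_{t+1}\}$. In all there are $12\mu$ slots and $10\mu$ ads, with total reward $22\mu$.

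The ads and slots of $u$ form an even cycle, which has exactly two perfect matchings. In one, denoted $x_u=1$, every $y_t$ holds a heavy ad and every $y'_t$ a light ad. In the other, denoted $x_u=0$, the roles are reversed. Call a placement *complete* if it places every ad. A complete placement consists of an arbitrary cut $x$ and an arbitrary choice of position for each probe.

### 6.2 Analysis

**Lemma 4.** *Any placement can be made complete in polynomial time without decreasing its value.*

**Proof.** Each connected component of the ad–slot graph is a vertex cycle or a probe with its two slots. It has at most $4\Delta$ ads, with total reward $R\le10\Delta$. If one of its ads is unplaced, the component contributes at most $R-1$. Rematch the component so that all its ads are placed.

Slot plus rank never exceeds $22\mu$, so the component now contributes at least $R(1-22\mu q)\ge R-220\Delta\mu q$. The rank of any other ad grows by at most $4\Delta$, so the other ads lose at most $4\Delta q\cdot22\mu$ in total. The net gain is at least $1-308\Delta\mu q>0$. Repeat for each incomplete component. □

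**Lemma 5.** *From a $(1-\delta)$-approximate placement one can compute, in polynomial time, a cut of size at least $\mathrm{maxcut}(H)-\gamma\mu$.*

**Proof.** In a complete placement, each block holds five ads of total reward 11. Number the blocks $b=0,\dots,2\mu-1$. An ad of reward $r$ in block $b$ contributes $r\beta^{11b+\tau}$, where $\tau\le10$ is its position in the block plus the number of earlier ads in the block. Define the *cost* of the block as $c_b=\sum r\tau$.

In the block for $(u,v)$, the rewards at positions $1,2,4,5$ are $1+3x_u$, $4-3x_v$, $4-3x_u$ and $1+3x_v$. This gives the following costs.

| Probe position | $\tau$ at positions $1,2,4,5$ | $\tau$ of probe | Cost |
|---|---|---|---|
| 3 | $1,3,7,9$ | 5 | $55-18(x_u-x_v)$ |
| 6 | $1,3,6,8$ | 10 | $55-15(x_u-x_v)$ |

The two blocks of an uncut edge cost 110 in total. Those of a cut edge cost at least $37+70=107$, and the best probe positions attain this. Hence
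$$\sum_bc_b\ge110\mu-3\,\mathrm{cut}(x),\tag{4}$$
and for every $x$ equality is attainable.

Since $0\le\beta^\tau-(1-q\tau)\le45q^2$, block $b$ contributes $\beta^{11b}(11-qc_b+\xi_b)$ with $0\le\xi_b\le495q^2$. Also $0\le1-\beta^{11b}\le22\mu q$ and $0\le c_b\le73$. So every complete placement $M$ satisfies
$$U(M)=11\sum_b\beta^{11b}-q\sum_bc_b+\xi,\qquad0\le\xi\le2\mu(1606\mu+495)q^2\le\gamma\mu q.\tag{5}$$

Put $U_0=11\sum_b\beta^{11b}-110\mu q$. By (4) and (5), $OPT\ge U_0+3q\,\mathrm{maxcut}(H)$. Complete the given placement by Lemma 4, obtaining $M$ with cut $x$. Since $\delta\,OPT\le22\mu\delta=2\gamma\mu q$,
$$U_0+3q\,\mathrm{cut}(x)+\gamma\mu q\ge U(M)\ge U_0+3q\,\mathrm{maxcut}(H)-2\gamma\mu q.$$
Rearranging proves the lemma. □

To draw conclusions we use one hypothesis and two known results.

- **Gap-ETH** [7], in its sparse form, states that for some $\eta,c>0$, no $O(2^{cs})$-time algorithm distinguishes satisfiable 3-CNF formulas with $s$ clauses from those in which every assignment violates at least $\eta s$ clauses.
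- Max-3SAT L-reduces to Max-Cut on graphs of some constant maximum degree [14]. Thus a formula with $s$ clauses maps in polynomial time to such a graph with maximum cut $O(s)$, and hence with $O(s)$ edges. A cut within an additive $z$ of optimal maps back to an assignment within $O(z)$ of optimal.
- Under the Exponential Time Hypothesis (ETH), there are constants $c_1>c_2$ with the following property. For no $\alpha>0$ can one distinguish, in time $2^{\nu^{1-\alpha}}$, the 5-regular $\nu$-vertex graphs with maximum cut at least $c_1\mu$ from those with maximum cut at most $c_2\mu$. This is [8, Theorem 6.1], a consequence of Dinur's PCP [6].

**Theorem 4.** *Consider the basic model with $q$ part of the input, rewards in $\{1,4\}$, and two admissible slots per ad.*

1. *The problem is strongly NP-hard, and it has no FPTAS unless P = NP.*
2. *Under Gap-ETH, it has no approximation scheme with running time $2^{o(1/\delta)}\mathrm{poly}(N)$.*
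3. *Under ETH, it has none with running time $2^{O((1/\delta)^{1-\alpha})}\mathrm{poly}(N)$, for any $\alpha\in(0,1)$.*

**Proof.** In all three parts $\Delta$ is a constant. For the first, take $\gamma=1/(2\mu)$. Then Lemma 5 recovers a maximum cut, while $1/q$ and $1/\delta$ are integers polynomial in $\mu$.

For the other two, take $\gamma$ to be a small constant, so that $1/\delta=\Theta(\mu)$. A scheme as in part 2 would find, in time $2^{o(s)}$, an assignment within $O(\gamma s)<\eta s$ of optimal. This contradicts Gap-ETH. With $\gamma<c_1-c_2$, a scheme as in part 3 would distinguish the two classes of 5-regular graphs in time $2^{O(\nu^{1-\alpha})}$. This is at most $2^{\nu^{1-\alpha/2}}$ for large $\nu$, contradicting ETH. □

## 7. CONCLUSION

For every fixed accuracy, Stream Advertising can be approximated with an almost linear number of arithmetic operations. Under Gap-ETH, an exponential dependence on $1/\delta$ is unavoidable, and we determined the order of the exponent for every constant reward ratio $\rho\ge4$.

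For unbounded rewards, a factor of $\log(1/\delta)$ still separates the exponents of our upper and lower bounds, and the gap is larger for general discounts. Our reduction lets $q$ tend to zero, so it does not settle exact optimization for a fixed quitting probability. Finally, we have not addressed incentives. The boundaries tried by Algorithm 1 depend on the rewards, and we do not know whether a truthful mechanism can match its guarantee and running time.
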